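\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,mathrsfs,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\allowdisplaybreaks
\def\A{\mathcal A}
\def\V{\mathcal V}
\def\G{\mathcal G}
\def\L{\mathcal L}
\def\H{\mathcal H}
\def\E{\mathbb E}
\def\F{\mathscr F}
\def\d{\delta}
\def\eps{\varepsilon}

\begin{document}

\title{A One-Step Convergence Proof for Decentralized Online Regularized Learning Over Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhang, Li and Fu that decentralized online regularized linear regression over random time-varying graphs converges almost surely under the \emph{sample path spatio-temporal persistence of excitation} condition. We subtract from the squared estimation error a quadratic form that records the excitation still expected in the current time window. The result is an almost supermartingale at every time step, so one application of the Robbins--Siegmund theorem proves convergence of the whole sequence. No product of random matrices occurs, and no interpolation between windows is needed. The proof also weakens the hypotheses: for windows of length $h$, conditional moments of order $2$ replace those of order $2^{\max\{h,2\}}$, the edge weights may be unbounded, and the gains need not be monotone. For conditionally balanced graphs under the usual connectivity and observability conditions, the same inequality yields mean square convergence and improves the regret bound from $\mathcal O(T^{1-\tau}\ln T)$ to $\mathcal O(T^{1-\tau})$, where $\tau$ is the decay exponent of the gains.
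\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{earning} a parameter from data spread over a network is a basic task in estimation and statistical learning. In a decentralized online algorithm, each node combines its newest measurement with noisy messages from its neighbors. At a given instant the network may be disconnected and the measurements may not determine the parameter. Convergence conditions are therefore imposed on the information collected over windows of several steps, and the main task of the analysis is to turn this information into a decrease of the error.

Several such conditions have been studied. Guo \cite{Guo} introduced a stochastic excitation condition, stated through conditional expectations over windows, for centralized estimation. Kar \emph{et al.} \cite{KMR} analyzed consensus plus innovation algorithms with i.i.d. graphs and regression matrices. Xie and Guo \cite{XG} allowed dependent regressors over a fixed undirected graph. Wang \emph{et al.} \cite{WLZ} allowed both the graphs and the regressors to be dependent and non-stationary, provided that the excitation in each window has a deterministic lower bound. Zhang \emph{et al.} \cite{ZLF} added regularization and communication noises. Their main result, \cite[Theorem 1]{ZLF}, replaces the deterministic lower bound by divergence of the total excitation along almost every sample path.

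The proof in \cite{ZLF}, which is the only one we know, advances the error by a whole window of $h$ steps at a time. It has four parts. First, as in \cite{WLZ}, a product of $2h$ dependent random matrices is expanded binomially and estimated by repeated use of H\"older's inequality, with moments of order $2^{\max\{h,2\}}$. Second, the growth of the error inside a window is bounded. Third, the ten terms in the square of the variation-of-constants formula are estimated, and the Robbins--Siegmund theorem \cite{RS} gives convergence along the multiples of $h$. Fourth, three Borel--Cantelli arguments and Gronwall's inequality handle the remaining instants. The same moment exponent appears in the recent continuous-time work of Fu \emph{et al.} \cite{FCL}.

We replace these four parts by one computation over a single time step, followed by the Robbins--Siegmund theorem. The computation concerns a corrected squared error. The correction moves the expected drift of an entire window to the first instant of that window, which is exactly where the excitation condition controls it. Since the correction is of the order of the gains, the corrected and the true squared errors are eventually within a factor of two of each other.

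The idea of correcting a Lyapunov function by conditional expectations of future terms is not new. It is the perturbed Lyapunov function method of Kushner, see \cite{Kushner} and \cite{KY}. For Markovian data the correction is obtained from a Poisson equation \cite{BMP}, and Liu \emph{et al.} \cite{LXZ} recently combined such a correction with almost supermartingale convergence. Window integrals play a similar role in strict Lyapunov functions for deterministic persistently excited systems \cite{MM}, including consensus models \cite{BPS}. Our contribution is a correction, cut off at the end of the current window, that reproduces the information matrix of \cite{ZLF} exactly. It therefore needs no mixing, Markov property or uniform excitation.

Section II recalls the algorithm, Section III states the results, Section IV works out an example, and Section V concludes. The proofs are in the appendices.

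Notation and symbols: $\|\cdot\|$: the Euclidean norm or the induced matrix norm; $\otimes$: the Kronecker product; $I_n$: the identity matrix of order $n$; $\mathbf 1_N$: the all-ones vector in $\mathbb R^N$; $\lambda_{\min}(A)$, $\lambda_2(A)$: the two smallest eigenvalues of a symmetric matrix $A$; $A\ge B$: $A-B$ is positive semi-definite; $t^{+}=\max\{t,0\}$ and $t^{-}=\max\{-t,0\}$. Empty sums are zero, and relations between random variables hold almost surely. The letter $C$ denotes a deterministic constant that does not depend on time and may change from line to line.

\section{Decentralized Regularized Linear Regression}
We use the model of \cite{ZLF}. The nodes $\V=\{1,\dots,N\}$ estimate a vector $x_0\in\mathbb R^n$ from the measurements
\[
y_i(k)=H_i(k)x_0+v_i(k),\quad k\ge0,\ i\in\V,
\]
where $H_i(k)\in\mathbb R^{n_i\times n}$ is random and $v_i(k)$ is a noise. At time $k$ they communicate over a random digraph $\G(k)$. Its adjacency matrix $\A_{\G(k)}=[w_{ij}(k)]$ has zero diagonal, and its weights may have either sign. The Laplacian $\L_{\G(k)}$ has off-diagonal entries $-w_{ij}(k)$ and zero row sums, and $\widehat\L_{\G(k)}$ denotes its symmetric part.

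Starting from deterministic vectors $x_i(0)$, the nodes run
\begin{align}\label{alg}
x_i(k+1)={}&x_i(k)+a(k)H_i^T(k)\big(y_i(k)-H_i(k)x_i(k)\big)\nonumber\\
&+b(k)\sum_{j\in\V}w_{ij}(k)\big(\mu_{ji}(k)-x_i(k)\big)-\lambda(k)x_i(k),
\end{align}
where $\mu_{ji}(k)=x_j(k)+f_{ji}(x_j(k)-x_i(k))\xi_{ji}(k)$ is the noisy message from node $j$ to node $i$. The gains $a(k)$, $b(k)$ and $\lambda(k)$ are deterministic and nonnegative.

Let $x(k)$, $v(k)$ and $\xi(k)$ stack the vectors $x_i(k)$, $v_i(k)$ and $\xi_{ji}(k)$, and let $\H(k)=\mathrm{diag}(H_1(k),\dots,H_N(k))$. Put
\[
\F(k)=\sigma\big(\A_{\G(s)},\H(s),v(s),\xi(s),\ 0\le s\le k\big),\qquad
\E_k[\,\cdot\,]=\E[\,\cdot\,|\F(k-1)],
\]
with $\F(-1)$ trivial. Thus $x(k)$ is $\F(k-1)$-measurable. We make three assumptions.

\vskip 0.2cm
\textbf{(A1)} The functions $f_{ji}:\mathbb R^n\to\mathbb R$ are measurable, and $|f_{ji}(x)|\le\sigma\|x\|+\bar b$ for some constants $\sigma$ and $\bar b$.

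\vskip 0.2cm
\textbf{(A2)} The noise process $\{(v(k),\xi(k)),k\ge0\}$ is independent of $\{(\H(k),\A_{\G(k)}),k\ge0\}$. For some constant $\beta_v$ and all $k\ge0$,
\[
\E_k[v(k)]=0,\qquad \E_k[\xi(k)]=0,\qquad \E_k\big[\|v(k)\|^2+\|\xi(k)\|^2\big]\le\beta_v.
\]

\textbf{(A3)} For some constant $\rho_0>0$ and all $k\ge0$,
\[
\E_k\big[\|\L_{\G(k)}\|^2+\|\H^T(k)\H(k)\|^2\big]\le\rho_0^2.
\]

\begin{remark}\label{rem:moment}
Assumptions (A1) and (A2) are those of \cite{ZLF}. In place of (A3), that paper requires
\begin{equation}\label{oldmoment}
\|\L_{\G(k)}\|+\big(\E_k\big[\|\H^T(k)\H(k)\|^{p}\big]\big)^{1/p}\le\rho_0,\qquad p=2^{\max\{h,2\}},
\end{equation}
for all $k$, where $h$ is the window length. By Jensen's inequality, (\ref{oldmoment}) gives $\|\L_{\G(k)}\|^2+\E_k[\|\H^T(k)\H(k)\|^2]\le\rho_0^2$, and applying $\E_k$ gives (A3). Table \ref{tab} compares the two sets of hypotheses.
\end{remark}

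\begin{table}[ht]
\caption{Hypotheses for almost sure convergence.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{Theorem 1 of \cite{ZLF}} & \textbf{Theorem \ref{thm1} below}\\
\hline
Conditional moment of $\|\H^T(k)\H(k)\|$ & order $2^{\max\{h,2\}}$ & order $2$\\
\hline
Edge weights & uniformly bounded & bounded conditional second moments\\
\hline
Monotone gains & required & not required\\
\hline
Negative part of the excitation in window $m$ & at most $\lambda(m)$ & summable along almost every path\\
\hline
\end{tabular}
\end{table}

\section{Main Results}
Lemma \ref{lem1} gives the one-step inequality, and Theorem \ref{thm1} deduces almost sure convergence from it. Together they form the complete proof of the main theorem of \cite{ZLF}. Lemma \ref{lem2} and Theorems \ref{thm2}--\ref{thm3} are further applications to conditionally balanced graphs. The theorems are proved in Appendix \ref{app:thm} and the lemmas in Appendix \ref{app:lem}.

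Denote $\d(k)=x(k)-\mathbf 1_N\otimes x_0$, $V(k)=\|\d(k)\|^2$, and
\[
D(k)=b(k)\L_{\G(k)}\otimes I_n+a(k)\H^T(k)\H(k),\qquad B(k)=\tfrac12\big(D(k)+D^T(k)\big).
\]
Since $\L_{\G(k)}\mathbf 1_N=0$, the algorithm (\ref{alg}) reads
\begin{equation}\label{err}
\Delta(k)\triangleq\d(k+1)-\d(k)=-D(k)\d(k)-\lambda(k)x(k)+s(k),
\end{equation}
where the $i$-th block of the noise term $s(k)$ is
\begin{equation}\label{noise}
s_i(k)=a(k)H_i^T(k)v_i(k)+b(k)\sum_{j\in\V}w_{ij}(k)f_{ji}\big(x_j(k)-x_i(k)\big)\xi_{ji}(k).
\end{equation}

Fix a positive integer $h$. The information matrix of the $m$-th window and its excitation level are
\[
J(mh)=\sum_{i=mh}^{(m+1)h-1}\E_{mh}[B(i)],\qquad \Lambda_m^h=\lambda_{\min}(J(mh)),\quad m\ge0.
\]
This is the quantity $\Lambda_m^h$ of \cite{ZLF}. Set $J(k)=0$ when $k$ is not a multiple of $h$, and let $g(k)=\lambda_{\min}(J(k))$ for all $k$. The \emph{corrected squared error} is
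\begin{equation}\label{U}
U(k)=V(k)-2\d^T(k)R(k)\d(k),\qquad R(k)=\sum_{i=k}^{h\lceil k/h\rceil-1}\E_k[B(i)].
\end{equation}
The symmetric matrix $R(k)$ is the information still expected in the window under way, and it vanishes at the multiples of $h$. Both $U(k)$ and $g(k)$ are $\F(k-1)$-measurable.

\begin{lemma}\label{lem1}
Suppose that (A1)--(A3) hold and that the gains tend to zero. Then $\E[V(k)]<\infty$ for all $k$, and there is a deterministic $k_0$ such that, for $k\ge k_0$,
\begin{gather}
\tfrac12V(k)\le U(k)\le2V(k),\label{equiv}\\
\E_k[U(k+1)]\le U(k)-2g(k)V(k)+C\eps(k)\big(1+V(k)\big),\label{drift}
\end{gather}
where $\eps(k)=\sum_{i=k}^{k+h-1}\big(a^2(i)+b^2(i)+\lambda(i)\big)$.
\end{lemma}

\begin{theorem}\label{thm1}
For the algorithm (\ref{alg}), suppose that (A1)--(A3) hold and that

(i) for some positive integer $h$, $\sum_{m=0}^\infty\Lambda_m^h=\infty$ and $\sum_{m=0}^\infty(\Lambda_m^h)^-<\infty$ a.s.;

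(ii) $\sum_{k=0}^\infty\big(a^2(k)+b^2(k)+\lambda(k)\big)<\infty$.

\noindent Then $\lim_{k\to\infty}x_i(k)=x_0$ a.s. for every $i\in\V$.
\end{theorem}

\textbf{Proof sketch.} Up to errors of order $\eps(k)(1+V(k))$, the conditional increment of $V(k)$ is the quadratic form of $-2\E_k[B(k)]$ at $\d(k)$. This form may be indefinite at every instant. Passing from $V$ to $U$ replaces $\E_k[B(k)]$ by
\begin{equation}\label{key}
\E_k[B(k)+R(k+1)]-R(k)=J(k),
\end{equation}
an identity that follows from the tower property. This gives (\ref{drift}). By the Robbins--Siegmund theorem, $U(k)$ converges and $\sum_kg^+(k)U(k)<\infty$. Since $\sum_kg^+(k)=\infty$, the limit is zero.

\begin{remark}
Theorem \ref{thm1} contains \cite[Theorem 1]{ZLF}. That theorem assumes (A1), (A2), (\ref{oldmoment}), condition (ii), monotone gains, $\sum_m\Lambda_m^h=\infty$ and $\inf_m(\Lambda_m^h+\lambda(m))\ge0$. The last inequality gives $(\Lambda_m^h)^-\le\lambda(m)$, which is summable by (ii). Hence (i) holds, and (A3) holds by Remark \ref{rem:moment}. The choice $\lambda(k)\equiv0$ gives \cite[Corollary 1]{ZLF}.
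\end{remark}

We next turn to the explicit conditions of \cite{ZLF}. In (B2) and (B3), $\theta>0$ is a constant and the inequalities are required for all $m\ge0$.

\vskip 0.2cm
\textbf{(B1)} \emph{Conditional balance.} For every $k$, the matrix $\E_k[\A_{\G(k)}]$ has nonnegative entries, and its $i$-th row and $i$-th column have the same sum for every $i\in\V$.

\textbf{(B2)} \emph{Joint connectivity.} $\lambda_2\big(\sum_{k=mh}^{(m+1)h-1}\E_{mh}[\widehat\L_{\G(k)}]\big)\ge\theta$.

\textbf{(B3)} \emph{Joint observability.} $\lambda_{\min}\big(\sum_{i\in\V}\sum_{k=mh}^{(m+1)h-1}\E_{mh}[H_i^T(k)H_i(k)]\big)\ge\theta$.
\vskip 0.2cm

Under (B1), all summands in (B2) and (B3) are positive semi-definite. If the two conditions hold with different window lengths, they therefore hold with a common multiple. Denote $q(k)=\min\{a(k),b(k)\}$. The next lemma is a version of the eigenvalue bounds in \cite{XG} and \cite[Lemma 2]{ZLF}, and its proof uses the same orthogonal decomposition.

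\begin{lemma}\label{lem2}
Suppose that (A3) and (B1)--(B3) hold and that the gains are nonincreasing. Then there is a constant $c>0$ such that $\Lambda_m^h\ge c\,q((m+1)h)$ for all $m\ge0$.
\end{lemma}

\begin{theorem}\label{thm2}
For the algorithm (\ref{alg}), suppose that (A1)--(A3) and (B1)--(B3) hold, that the gains decrease monotonically to zero, and that $\sum_kq(k)=\infty$.

(I) If $\sum_k(a^2(k)+b^2(k)+\lambda(k))<\infty$, then $V(k)\to0$ a.s.

(II) If $q(k)=\mathcal O(q(k+1))$ and $a^2(k)+b^2(k)+\lambda(k)=o(q(k))$, then $\E[V(k)]\to0$.
\end{theorem}

With the losses $l_{j,t}(x)=\frac12\|H_j(t)x-y_j(t)\|^2$, the regret of node $i$ is
\[
\mathrm{Regret}(i,T)=\sum_{t=0}^T\sum_{j\in\V}\E[l_{j,t}(x_i(t))]-\min_{x\in\mathbb R^n}\sum_{t=0}^T\sum_{j\in\V}\E[l_{j,t}(x)].
\]

\begin{theorem}\label{thm3}
For the algorithm (\ref{alg}), suppose that (A1)--(A3) and (B1)--(B3) hold. Let $a(k)=b(k)=c_1(k+1)^{-\tau}$ and $\lambda(k)=c_2(k+1)^{-2\tau}$, where $c_1>0$, $c_2\ge0$ and $0<\tau<1$. Then
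\[
\E[V(k)]=\mathcal O(k^{-\tau}),\qquad \mathrm{Regret}(i,T)=\mathcal O(T^{1-\tau}),\quad i\in\V.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm2} contains \cite[Theorem 2]{ZLF}. For $\tau\in(0.5,1)$, Theorems 3 and 4 of \cite{ZLF} give a regret of order $T^{1-\tau}\ln T$ and a mean square error of order $k^{-\tau}\ln k$. Theorem \ref{thm3} removes both logarithms. We do not track the constants.
\end{remark}

\section{Illustrative Example}
The following example shows the correction explicitly. Let $N=2$, $n=1$ and $h=2$. At even instants the only nonzero weight is $w_{12}=1$, and at odd instants it is $w_{21}=1$. All regressors vanish except $H_2(2m+1)=\zeta_m$, where the $\zeta_m$ are independent Student variables with five degrees of freedom, scaled to have variance one. The noises are i.i.d. standard normal and independent of the $\zeta_m$, and the $f_{ji}$ satisfy (A1). Take $a(k)=b(k)=1/(m+1)$ for $k\in\{2m,2m+1\}$, and $\lambda(k)=(k+1)^{-2}$. Then
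\[
\E_{2m}[B(2m)]=\frac1{m+1}\begin{pmatrix}1&-\frac12\\-\frac12&0\end{pmatrix},\qquad
\E_{2m+1}[B(2m+1)]=\frac1{m+1}\begin{pmatrix}0&-\frac12\\-\frac12&2\end{pmatrix}.
\]
Each matrix has a negative eigenvalue of order $1/m$. These eigenvalues are not summable, so the one-step eigenvalue bound for $V$ does not give convergence. The corrected error is $U(2m)=V(2m)$ and
\[
U(k)=V(k)+\frac{2\d_1(k)\d_2(k)-4\d_2^2(k)}{m+1},\qquad k=2m+1,
\]
where $\d_i(k)=x_i(k)-x_0$. Its drift is governed by $J(2m+1)=0$ and
\[
J(2m)=\frac1{m+1}\begin{pmatrix}1&-1\\-1&2\end{pmatrix},\qquad \Lambda_m^2=\frac{3-\sqrt5}{2(m+1)}.
\]
Since $\E[\zeta_m^4]<\infty$, Theorem \ref{thm1} shows that both estimates converge to $x_0$ almost surely. Condition (\ref{oldmoment}) fails for every $h$, because $\E[\zeta_m^8]=\infty$.

\section{Conclusions}
The convergence theorem of \cite{ZLF} follows from a one-step inequality for the corrected squared error (\ref{U}) and the Robbins--Siegmund theorem. The dependence among the graphs and regression matrices is handled by the tower property alone, so bounded conditional second moments of $\|\L_{\G(k)}\|$ and $\|\H^T(k)\H(k)\|$ suffice for every window length. The same inequality gives mean square convergence and a regret bound without the logarithmic factor. We have not examined whether the correction also simplifies the analysis with random delays \cite{WLZ} or in continuous time \cite{FCL}.

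\appendices
\section{Proofs of Theorems \ref{thm1}--\ref{thm3}}\label{app:thm}
\setcounter{equation}{0}
\def\theequation{A.\arabic{equation}}

We use the Robbins--Siegmund theorem \cite[Theorem 1]{RS} in the following form. Let $z_k$, $\alpha_k$, $\beta_k$ and $\gamma_k$ be nonnegative, finite, $\F(k-1)$-measurable random variables such that
\[
\E_k[z_{k+1}]\le(1+\alpha_k)z_k+\beta_k-\gamma_k,\quad k\ge k_0.
\]
If $\sum_k(\alpha_k+\beta_k)<\infty$ a.s., then almost surely $z_k$ has a finite limit and $\sum_k\gamma_k<\infty$.

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm1}.}
By (ii), the gains tend to zero and $\sum_k\eps(k)<\infty$. By (i), $\sum_kg^-(k)<\infty$ and $\sum_kg^+(k)=\infty$. Inserting (\ref{equiv}) into (\ref{drift}) gives, for $k\ge k_0$,
\[
\E_k[U(k+1)]\le\big(1+2C\eps(k)+4g^-(k)\big)U(k)+C\eps(k)-g^+(k)U(k).
\]
Hence $U(k)$ converges and $\sum_{k\ge k_0}g^+(k)U(k)<\infty$. A positive limit would contradict $\sum_kg^+(k)=\infty$. Therefore $V(k)\le2U(k)\to0$ a.s. \hfill$\blacksquare$

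\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm2}.}
Put $q_m=q((m+1)h)$. Monotonicity gives $\sum_mq_m=\infty$, so (I) follows from Lemma \ref{lem2} and Theorem \ref{thm1}.

For (II), put $u(k)=\E[U(k)]$ and $\eps_m=\eps(mh)$. The conditions on the gains give $\eps_m=o(q_m)$, and $\eps(k)\le\eps_m$ for $k\ge mh$. Let $mh\ge k_0$. Taking expectations in (\ref{drift}), and using (\ref{equiv}) and Lemma \ref{lem2}, we get
\begin{equation}\label{mean}
u(k+1)\le u(k)-c\,q_mu(k)\,1_{\{k=mh\}}+C\eps_m\big(1+u(k)\big),\quad mh\le k<(m+1)h.
\end{equation}
In particular $1+u(k+1)\le(1+C\eps_m)(1+u(k))$, so $1+u(k)\le C(1+u(mh))$ throughout the window. Summing (\ref{mean}) and using $\eps_m=o(q_m)$, we obtain, for all large $m$,
\begin{equation}\label{window}
u(k)\le\big(1-\tfrac c2q_m\big)u(mh)+C\eps_m,\quad mh<k\le(m+1)h.
\end{equation}
Fix $\eta>0$. For large $m$ we have $\frac c2q_m\le1$ and $C\eps_m\le\frac c2q_m\eta$, and so
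\[
\big(u((m+1)h)-\eta\big)^+\le\big(1-\tfrac c2q_m\big)\big(u(mh)-\eta\big)^+.
\]
Since $\sum_mq_m=\infty$ and $\eta$ is arbitrary, $u(mh)\to0$. Now (\ref{window}) and (\ref{equiv}) give $\E[V(k)]\to0$. \hfill$\blacksquare$

\vskip 0.2cm
\noindent\textbf{Proof of Theorem \ref{thm3}.}
The gains satisfy the conditions of Theorem \ref{thm2}(II). By (\ref{window}), there are $\kappa>0$ and $m_0\ge1$ such that
\[
u((m+1)h)\le(1-2\kappa m^{-\tau})u(mh)+Cm^{-2\tau},\quad m\ge m_0.
\]
We solve this recursion by the classical comparison argument of Chung \cite{Chung}. Since $0<\tau<1$, we may enlarge $m_0$ so that $2\kappa m^{-\tau}\le1$ and $m^{-\tau}-(m+1)^{-\tau}\le\kappa m^{-2\tau}$ for $m\ge m_0$. Let $M=\max\{C/\kappa,\ m_0^\tau u(m_0h)\}$. If $u(mh)\le Mm^{-\tau}$, then
\[
u((m+1)h)\le M(m^{-\tau}-\kappa m^{-2\tau})\le M(m+1)^{-\tau}.
\]
By induction, $u(mh)\le Mm^{-\tau}$ for all $m\ge m_0$. Then (\ref{window}) and (\ref{equiv}) give $\E[V(k)]=\mathcal O(k^{-\tau})$.

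Let $z$ be a square integrable, $\F(t-1)$-measurable vector. By (\ref{cond}) below, $v(t)$ has mean zero given $\F(t-1)$ and $\H(t)$. Together with (A3), this gives
\[
\E[l_{j,t}(z)-l_{j,t}(x_0)]=\tfrac12\E\big[\|H_j(t)(z-x_0)\|^2\big]\le\tfrac12\rho_0\E\big[\|z-x_0\|^2\big].
\]
For deterministic $z$, the equality shows that $x_0$ attains the minimum in the regret. Taking $z=x_i(t)$ then gives $\mathrm{Regret}(i,T)\le\frac12N\rho_0\sum_{t=0}^T\E[V(t)]=\mathcal O(T^{1-\tau})$. \hfill$\blacksquare$

\section{Proofs of Lemmas \ref{lem1}--\ref{lem2}}\label{app:lem}
\setcounter{equation}{0}
\def\theequation{B.\arabic{equation}}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
We write $\d$, $\Delta$, $V$ and $\eps$ for their values at time $k$.

\emph{Step 1: the increment.} Let $\mathscr N$ be the $\sigma$-field generated by the noises before time $k$, and $\mathscr D$ the one generated by all regression and adjacency matrices. For an integrable function $Z$ of $(v(k),\xi(k))$, the independence in (A2) gives $\E[Z|\mathscr N\vee\mathscr D]=\E[Z|\mathscr N]$. Since $\mathscr N\subset\F(k-1)\subset\mathscr N\vee\mathscr D$, it follows that
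\begin{equation}\label{cond}
\E[Z|\F(k-1)\vee\mathscr D]=\E_k[Z].
\end{equation}
The coefficients of the noises in (\ref{noise}) are $\F(k-1)\vee\mathscr D$-measurable, and $|w_{ij}(k)|\le\|\L_{\G(k)}\|$. Conditioning first on this $\sigma$-field, we get from (A1)--(A3) that $\E_k[\|s(k)\|^2]\le C\eps(1+V)$ and $\E_k[s(k)]=0$. Moreover, $\E_k[\|D(k)\|^2]\le C\eps$, $\lambda^2(k)\le C\lambda(k)\le C\eps$ and $\|x(k)\|^2\le C(1+V)$. Hence (\ref{err}) gives
\begin{equation}\label{incr}
\E_k[\|\Delta\|^2]\le C\eps(1+V),\qquad
\E_k[\d^T\Delta]\le-\d^T\E_k[B(k)]\d+C\eps(1+V).
\end{equation}
The first bound shows by induction that $\E[V(k)]<\infty$ for all $k$.

\emph{Step 2: the correction.} For $l\le i$, (A3) gives
\[
\|\E_l[B(i)]\|\le\E_l\big[\E_i[\|D(i)\|]\big]\le\rho_0\big(a(i)+b(i)\big).
\]
The sums defining $R(k)$ and $R(k+1)$ involve only indices $i\in[k,k+h-1]$. Therefore
\begin{equation}\label{Rbound}
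\|R(k)\|^2+\|R(k+1)\|^2\le C\eps.
\end{equation}
Since $\eps(k)\to0$, there is a deterministic $k_0$ such that $\|R(k)\|\le\frac14$ for $k\ge k_0$. This proves (\ref{equiv}). Next, by the tower property,
\[
\E_k[B(k)+R(k+1)]=\sum_{i=k}^{h\lceil(k+1)/h\rceil-1}\E_k[B(i)].
\]
If $k$ is a multiple of $h$, the right side is $J(k)$ and $R(k)=0$. Otherwise it is $R(k)$ and $J(k)=0$. This proves (\ref{key}).

\emph{Step 3: one step of $U$.} Let $k\ge k_0$. Substituting $\d(k+1)=\d+\Delta$ into (\ref{U}) gives
\begin{align*}
U(k+1)&=V+2\d^T\Delta-2\d^TR(k+1)\d+\|\Delta\|^2-4\d^TR(k+1)\Delta-2\Delta^TR(k+1)\Delta\\
&\le V+2\d^T\Delta-2\d^TR(k+1)\d+4\|\Delta\|^2+2\|R(k+1)\|^2V,
\end{align*}
where we used $4|\d^TR(k+1)\Delta|\le2\|R(k+1)\|^2V+2\|\Delta\|^2$ and $\|R(k+1)\|\le\frac14$. Apply $\E_k$, use (\ref{incr}) and (\ref{Rbound}), and then use (\ref{key}):
\begin{align*}
\E_k[U(k+1)]&\le V-2\d^T\E_k[B(k)+R(k+1)]\d+C\eps(1+V)\\
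&=U(k)-2\d^TJ(k)\d+C\eps(1+V).
\end{align*}
Since $\d^TJ(k)\d\ge g(k)V$, this proves (\ref{drift}). \hfill$\blacksquare$

\vskip 0.2cm
\noindent\textbf{Proof of Lemma \ref{lem2}.}
With $k$ ranging over $mh\le k<(m+1)h$, put
\[
L=\sum_k\E_{mh}[\widehat\L_{\G(k)}]\otimes I_n,\qquad K=\sum_k\E_{mh}[\H^T(k)\H(k)].
\]
By (B1) and the tower property, each $\E_{mh}[\widehat\L_{\G(k)}]$ is the Laplacian of an undirected graph with nonnegative weights. It is therefore positive semi-definite and annihilates $\mathbf 1_N$. Thus $J(mh)\ge q((m+1)h)(L+K)$. Also $\|K\|\le h\rho_0$ by (A3).

Write $z\in\mathbb R^{Nn}$ as $z=\mathbf 1_N\otimes r+w$, where $r\in\mathbb R^n$ and $w$ is orthogonal to $\mathbf 1_N\otimes\mathbb R^n$. Let $Q=z^T(L+K)z$. Conditions (B2) and (B3) give
\[
\theta\|w\|^2\le z^TLz\le Q,\qquad
\theta\|r\|^2\le(z-w)^TK(z-w)\le2Q+2h\rho_0\|w\|^2.
\]
Hence $\|z\|^2=N\|r\|^2+\|w\|^2\le Q/c$, where $1/c=(2N+1)/\theta+2Nh\rho_0/\theta^2$. So $\lambda_{\min}(L+K)\ge c$, and the lemma follows. \hfill$\blacksquare$

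\end{document}
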